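# One Image Reveals the Filters of a Convolutional Generative Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for inverting a generative network assume that its weights are known. A convolutional generator, however, reuses each filter many times while drawing one image, so the image may carry the weights with it. We prove that it does. For a ReLU generator of unbounded depth, with Gaussian filters and a stride that may be as small as polylogarithmic, a deterministic polynomial-time algorithm takes a *single* output image and exactly recovers the hidden feature maps and almost all filters, apart from those in an initial segment of layers. The latent code is unknown and need not be random. For non-overlapping filters and a single latent position, the length of this segment is optimal up to an additive constant. The same recovery is possible from one small window together with scattered pixels, which gives inpainting without the weights.

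## 1 Introduction

A generator is usually inverted by someone who owns it, so that only the latent code is missing. Ma, Ayaz and Karaman [1] study this problem for transposed convolutional networks. Their central device is a permutation that turns each layer into a block diagonal matrix, with one Gaussian block repeated along the diagonal. They use it to import concentration bounds for dense matrices.

The repetition has another consequence. Every copy of the block is a further measurement of the same filters. This suggests the question of the present paper: *how much of a convolutional generator can be read off one image that it produced?*

The answer matters in two ways. It says how much of a model is disclosed by publishing one output. It also says whether missing pixels can be restored by someone who knows only the architecture.

There are reasons to expect that little can be read off. The patches of an image are strongly dependent, since they descend from one code. Each ReLU erases about half of the entries, in a pattern that depends on their values. Deep ReLU layers also contract angles, so that many patches are nearly parallel. We show that this contraction is in fact what makes exact recovery easy.

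### 1.1 Related Work

With known weights, Hand and Voroninski [2] analyze inversion of dense Gaussian generators, and [1] treats two convolutional layers with stride equal to kernel size. Daskalakis et al. [3] and Cocola [4] weaken the expansion assumptions. Lei et al. [5] invert one layer at a time by solving the linear equations given by positive outputs. We use that idea too, but our equations have unknown coefficients.

A second line of work learns a generator from many outputs. Wu et al. [6] learn one ReLU layer with Gaussian input, optionally followed by a nonnegative separable linear layer. Mazumdar and Rawat [7] approximate the column space of one layer. Arora et al. [8] peel sparse random deep networks layer by layer. The closest model to ours is that of Allen-Zhu and Li [9], who approximately learn deconvolutional generators of constant depth. They need polynomially many independent samples, sparse activations, and an output at every resolution. We use one final image, with dense activations and unbounded depth, and the recovery is exact. On the other hand, we assume Gaussian weights and do not recover the first layers.

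Undoing one layer amounts to completing a low-rank matrix from its positive entries. For symmetric matrices, Liu et al. [10] prove uniqueness and local strong convexity, and verify their hypotheses for Gaussian factors of logarithmic rank. Our ranks may be polynomial. Completing a matrix from a fully observed basis of columns is standard [11]. The difficulty here is to prove that the ReLU leaves such a basis visible.

Model extraction attacks recover deep ReLU networks from chosen inputs [12, 13], and recent ones treat convolutional networks [14]. Low rank of the outputs has been used to extract a final linear layer [15]. We make no queries and see no input. We know of no earlier guarantee for recovering many layers of filters from a single output.

### 1.2 Contribution

We prove three things.

- One image determines, in polynomial time, every hidden feature map whose resolution sufficiently exceeds its number of channels, along with almost all later filters. Filters may overlap, channel counts may decrease, and the image may have only three channels.
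- For non-overlapping filters and a single latent position, no estimator recovers a feature map whose resolution is at most a quarter of its number of channels. Only a constant number of layers lies between the two bounds.
- Recovery survives partial measurements. The expected number of wrongly inpainted pixels is at most the number of weights in the last layer divided by the sampling rate.

The proof rests on two ideas. The first is that angle contraction packs a whole *basis* of patches into a narrow cone, at positions known in advance. We call these patches anchors. A Gaussian filter is positive on an orthogonal basis of $\mathbb R^k$ with probability $2^{-k}$. When the stride is polylogarithmic, it is positive on all the anchors with inverse polylogarithmic probability. Such filters act linearly on the anchors, and they give the hidden layer up to a change of basis.

The second idea is that a filter is just as likely to be negative on all the anchors. These silent filters force sets of patches into coordinate subspaces. Intersecting the subspaces identifies the true channels, and so lets us continue to the previous layer.

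## 2 Problem Statement

The generator $G$ has $d$ layers of stride $\ell$ and kernel size $K\ell$. As in [1], signals are one-dimensional, and $K=1$ is the non-overlapping case studied there. The feature map $H_i\in\mathbb R^{C_i\times D_i}$ has $C_i$ channels and $D_i=\ell^iD_0$ positions. Its columns are $h_i(u)$, with $u$ taken modulo $D_i$. The latent code is $z^\diamond=H_0$ and the image is $G(z^\diamond)=H_d$.

The *patch* at position $u$ is
$$x_i(u)=\big(h_i(u),\dots,h_i(u+K-1)\big)\in\mathbb R^{k_i},\qquad k_i=KC_i .$$
With $\sigma(t)=\max(t,0)$, layer $i$ computes
$$h_i(\ell u+t)=\sigma\big(F_{i,t}\,x_{i-1}(u)\big),\qquad 0\le t<\ell. \tag{1}$$

Let $X_i$ be the matrix whose columns are the patches $x_i(u)$. Stack the matrices $F_{i,t}$ into $W_i\in\mathbb R^{\ell C_i\times k_{i-1}}$, whose rows we call *filters*. The permutation of [1] rearranges $H_i$ into
$$Y_i=\sigma(W_iX_{i-1}). \tag{2}$$
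We call the columns of $Y_d$ *cells* and its entries *pixels*.

A *relabeling* is a permutation matrix times a positive diagonal matrix. Given relabelings $P_i$ with $P_d=I$, the replacements
$$H_i\mapsto P_iH_i,\qquad W_i\mapsto (I_\ell\otimes P_i)\,W_i\,(I_K\otimes P_{i-1})^{-1} \tag{3}$$
leave the image unchanged. Recovery always means exact recovery up to (3). The problem is as follows.

> **Let:** $z^\diamond$ and $W_1,\dots,W_d$ be unknown, and let $A$ select a set of pixels.
>
> **Given:** the architecture, $A$, and the one observation $AG(z^\diamond)$.
>
> **Find:** $H_i$ and $W_{i+1}$ for as many layers $i$ as possible.

### 2.1 Notation and Assumptions

Fix $K\ge1$ and $\epsilon,\delta\in(0,1)$. Let $n$ be an upper bound on the number of neurons $\sum_iC_iD_i$, and assume that $n$ is sufficiently large in terms of $K,\epsilon,\delta$. Put
$$b=\lfloor \ell/K\rfloor,\qquad \Lambda=\ell^\epsilon\log^4n .$$
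We assume throughout:

- **(A1)** All entries of $W_1,\dots,W_d$ are independent $\mathcal N(0,1)$. The code $z^\diamond$ is fixed, with $x_0(0)\neq0$.
- **(A2)** $C_1\ge C_2\ge\dots\ge C_{d-1}\ge\log^2n$.
- **(A3)** $\ell\ge\Lambda$, and $\ell C_i\ge\Lambda C_{i-1}$ for $2\le i\le d$.

The variance in (A1) is immaterial, by homogeneity. Condition (A3) is the analogue of the expansion condition $\ell C_i\gtrsim C_{i-1}\log C_{i-1}$ of [1]. Nothing is required of $C_0$. Running time counts exact arithmetic operations and comparisons.

## 3 Main Results

We begin with a fully observed image.

**Theorem 1** (Recovery from one image). *There is an integer $L$, depending only on $\epsilon$, with the following property. Suppose that $C_i\le b^{\,i-L}$ for some $1\le i\le d-1$, and let $i_0$ be the least such $i$. There is a deterministic algorithm, running in time $n^{O(1)}$, that with probability at least $1-1/n$ recovers from $G(z^\diamond)$*

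1. *every feature map $H_i$ with $i_0\le i\le d-1$;*
2. *at least a $1-\delta$ fraction of the filters of every layer $i_0<i\le d$.*

*On this event, every filter that the algorithm reports is correct.*

For $K=D_0=1$, the condition reads $D_i\ge\ell^LC_i$. A feature map is thus exposed a constant number of layers after the resolution overtakes the number of channels. The filters left out are those whose positive outputs are too few or too degenerate to determine them.

Weight sharing is essential. If $K=1$ and each cell had independent filters, the law of the image given $H_{d-1}$ would depend only on the norms of the columns of $H_{d-1}$.

**Proof Outline:** The full proof is in the supplementary material. We write positions in base $\ell$. Two patches whose last $j$ digits agree have passed through the same last $j$ matrices, so their angle is $O(1/j)$ (Lemma Sup.2). We choose anchor positions whose digits vary freely, then vanish for a constant number of places, and end in one of $O(\log n)$ values. The varying digits make the anchors a basis. The common zeros and a chaining bound make their Gaussian width small. Since they also correlate with the all-ones vector, many filters are positive on all of them (Lemma Sup.3).

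Given $H_{i+1}$, these filters yield $X_i$ up to an invertible matrix (Lemma Sup.4). Filters that are negative on the anchors of layer $i-1$ then reveal the coordinate axes (Lemma Sup.5). This gives $H_i$ (Lemma Sup.6), and the step can be repeated. Finally, linear equations give the filters (Lemma Sup.7). □

**Corollary 2** (A crop suffices). *Let $K=1$ and $j+i_0\le d-1$. Fix a position $u$ of layer $j$, and condition on $h_j(u)\ne0$. With probability at least $1-1/n$, the pixels descending from $u$ reveal a $1-\delta$ fraction of the filters of every layer beyond $j+i_0$.*

Indeed, this crop is the output of layers $j+1,\dots,d$ on the code $h_j(u)$, which is independent of those layers. Theorem 1 applies to them because $C_{j+i_0}\le C_{i_0}$. The crop is only a $1/D_j$ fraction of the image.

The next result shows that the early layers are out of reach.

**Theorem 3** (Early layers stay hidden). *Let $K=D_0=1$ and $1\le i\le d-1$, and suppose that $D_i\le C_i/4$. Every estimator recovers $H_i$ from $G(z^\diamond)$ with probability at most $1/n$, even if it is given $z^\diamond$.*

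*Proof.* Let $\mathcal E$ be the event that $H_i$ has full column rank and some channel is positive at both positions $0$ and $1$. By Lemma Sup.2(b), $\mathcal E$ fails with probability at most $n^{-3}+(3/4)^{C_i}\le1/n$.

Fix any matrix $\hat H$. If $\mathcal E$ holds and $H_i$ is a relabeling of $\hat H$, then the ratio of the two positive entries in some channel lies in a finite set determined by $\hat H$. This is a ratio of independent Gaussians, so the event has probability zero.

Given $H_i$ of full column rank, $V=W_{i+1}H_i$ has a density. Hence, on $\mathcal E$, the law of $(H_i,V)$ is absolutely continuous with respect to the product of the law of $H_i$ and Lebesgue measure. An estimator is a function of $V$ and of independent randomness, which includes the later filters. By Fubini's theorem it succeeds on $\mathcal E$ with probability zero. □

If $1\le i\le i_0-L-2$, then $C_i\ge C_{i_0-1}>\ell^{\,i_0-1-L}\ge4D_i$. So Theorems 1 and 3 together decide all but at most $L+1$ hidden layers.

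We turn to partial measurements. The *window* consists of the first $\ell^{\lceil\log_bC_{d-1}\rceil+L}$ cells. For $K=1$ this is at most $\ell^{L+1}C_{d-1}$ cells.

**Theorem 4** (Partial measurements). *In the setting of Theorem 1, let $A$ be independent of the weights and include the window.*

1. *If $A$ includes at least $\Lambda C_{d-1}$ pixels of every cell, the conclusion of Theorem 1 holds with input $AG(z^\diamond)$.*
2. *Suppose that each pixel outside the window is observed independently with probability $r\ge2\Lambda C_{d-1}/(\ell C_d)$. Then recovery succeeds on an event $\mathcal G$ of probability at least $1-2/n$. Moreover, the image can be completed in polynomial time so that the number $N$ of incorrect pixels satisfies*
$$\mathbb E[N\mathbf 1_{\mathcal G}]\le\frac{1-r}{r}\,\ell C_dk_{d-1}.$$

*Proof.* The algorithm reads the image only in Lemmas Sup.4 and Sup.7, with $i=d-1$. The first needs the anchor cells and $\Lambda C_{d-1}$ pixels of every other cell. The anchor cells, and the cells used by the second lemma, lie in the window. This proves part 1. In part 2, a Chernoff bound gives the hypothesis of part 1 with probability at least $1-1/n$.

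Consider a missing pixel, produced by filter $w$ from patch $x_{d-1}(u)$. Suppose that this patch lies in the span of the patches on which $w$ was observed to be positive. Then linearity gives $\langle w,x_{d-1}(u)\rangle$, and we output its positive part. Otherwise we output zero.

Fix the weights and $w$. For $u$ outside the window with $\langle w,x_{d-1}(u)\rangle>0$, let $\mathcal B_u$ be the event that $x_{d-1}(u)$ is outside the span of the *other* patches on which $w$ was observed to be positive. On $\mathcal G$, an error requires that $\mathcal B_u$ holds and the pixel is missing. The event $\mathcal B_u$ is independent of whether that pixel is observed. So the expected number of errors for $w$ is at most
$$(1-r)\sum_u\mathbb P(\mathcal B_u)=\frac{1-r}{r}\,\mathbb E\,\#\{u:\text{the pixel is observed and }\mathcal B_u\text{ holds}\}.$$
The patches counted on the right are linearly independent, so there are at most $k_{d-1}$ of them. Summing over the $\ell C_d$ filters proves the bound. □

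The last step is the usual leave-one-out argument [16]. The quantity $\ell C_dk_{d-1}$ is the number of weights in the last layer, and it is a $k_{d-1}/D_{d-1}$ fraction of the number of pixels.

The constant $L$ is large, so these results concern deep generators. With large kernels, shallow ones are covered too.

**Corollary 5** (Large kernels). *Suppose that $\ell^\epsilon\ge k_1^3$, and let the window be the first $\ell$ cells. For $d\ge3$, Theorems 1 and 4 hold with $i_0=2$. The inpainting bound of Theorem 4 also holds for $d=2$, the depth considered in [1].*

## 4 Examples

We report no experiments. The following two families, both with $D_0=1$ and $C_0\le C_1$, illustrate the assumptions.

**Constant width.** Take $K=1$, $\epsilon=1/5$ and $\ell=\lceil\log^5n\rceil$. Let every layer have $\lceil n^{1/10}\rceil$ channels, and let $d=\lfloor0.8\log_\ell n\rfloor$. The last $7/8-o(1)$ of the feature maps are recovered exactly. The first $1/8-o(1)$ cannot be recovered by any method.

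**Halving channels and color output.** Take $K=2$, $\epsilon=1/7$, $\ell=\lceil\log^7n\rceil$ and $d=\lfloor\frac12\log_\ell n\rfloor$. Let the number of channels halve at each hidden layer, down to $C_{d-1}=\lceil\log^2n\rceil$, and let $C_d=3$. Then $i_0=O(d/\log\log n)$. One three-channel image reveals all but a vanishing fraction of the layers.

## 5 Conclusion

A Gaussian convolutional generator discloses its later layers in a single output, and linear algebra suffices to read them. For non-overlapping filters and one latent position, we located the first exposed layer up to an additive constant. The results are asymptotic and assume exact pixel values; we prove nothing about noise or quantization. Other open questions are whether a constant stride permits approximate recovery, and whether uniformly random pixels suffice without a window.

## References

[1] F. Ma, U. Ayaz, S. Karaman. Invertibility of convolutional generative networks from partial measurements. NeurIPS 2018.

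[2] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576.

[3] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237.

[4] J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.

[5] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. arXiv:1906.07437.

[6] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812.

[7] A. Mazumdar, A. S. Rawat. Representation learning and recovery in the ReLU model. arXiv:1803.04304.

[8] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML 2014.

[9] Z. Allen-Zhu, Y. Li. Forward super-resolution: how can GANs learn hierarchical generative models for real-world distributions. arXiv:2106.02619.

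[10] H. Liu, P. Wang, L. Huang, Q. Qu, L. Balzano. Symmetric matrix completion with ReLU sampling. arXiv:2406.05822.

[11] A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS 2013.

[12] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. arXiv:1910.00744.

[13] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO 2020.

[14] J. Liu, R. Ma, M. Li, Y. Chen, S. Chen. Extracting CNNs in the unknown-architecture and feedback-agnostic setting. arXiv:2609.27427.

[15] N. Carlini et al. Stealing part of a production language model. ICML 2024.

[16] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] J. Edmonds. Systems of distinct representatives and linear algebra. J. Res. Nat. Bur. Standards B, 1967.

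[19] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

---

# Supplementary Materials

## Sup.1 Notation

We write $\bar x=x/\|x\|_2$. The letter $c$ denotes a positive universal constant that may change between occurrences. "With high probability" means with failure probability at most $n^{-3}$. Note that $d\le\log n$, and that $\ell$ and all $k_i$ with $i\ge1$ are at most $n$.

A *word* is a string $\alpha=a_1\cdots a_i$ of letters in $\{0,\dots,b-1\}$. It denotes the position $K\sum_ja_j\ell^{i-j}$ of layer $i$, and $x(\alpha)$ is the patch there. The empty word has patch $x_0(0)\neq0$.

Let $\Phi_{i,a}\in\mathbb R^{k_i\times k_{i-1}}$ stack the matrices $F_{i,Ka},\dots,F_{i,Ka+K-1}$. The $\Phi_{i,a}$ are independent standard Gaussian matrices. For a word $\alpha$ of length $i-1$, equation (1) gives
$$x(\alpha a)=\sigma\big(\Phi_{i,a}\,x(\alpha)\big). \tag{Sup.1}$$

A *matching* in a matrix is a set of nonzero entries, no two in the same row or column.

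Besides standard tail bounds and the Berry–Esseen theorem, we use two facts.

- *Dudley's inequality* [17]. For a standard Gaussian vector $g$ and a finite set $T$ with covering numbers $N(T,\rho)$, we have $\mathbb E\max_{t\in T}\langle g,t\rangle\le c\int_0^\infty\sqrt{\log N(T,\rho)}\,d\rho$.
- *Harris's inequality.* Under a product measure on $\mathbb R^k$, coordinatewise increasing events $E,E'$ satisfy $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.

## Sup.2 Proof for Theorem 1

The first lemma is the classical relation between generic rank and matchings [18].

**Lemma Sup.1.** *Let the entries of a random matrix $Z$ have a joint density. Almost surely, the rank of every submatrix of $\sigma(Z)$ equals the size of its largest matching.*

*Proof.* A nonzero minor contains a matching of its size. Conversely, fix a square submatrix and a zero pattern that admits a perfect matching. The determinant with that pattern is a nonzero polynomial in the entries of $Z$. There are finitely many such polynomials, and almost surely none vanishes. □

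Next we describe the patches indexed by words. The kernel in the proof is from [19], and the $1/j$ decay of its iterated angles appears in [2].

**Lemma Sup.2.** *Fix an integer $J$. For $n$ large, with high probability the following hold for all $1\le i\le d-1$ and all words of length $i$.*

*(a) Each $x(\alpha)$ has at least $k_i/4$ nonzero entries, and $\langle\bar x(\alpha),\mathbf 1/\sqrt{k_i}\rangle\ge0.56$.*

*(b) The patches of any set of at most $k_i/4$ words are linearly independent.*

*(c) If $\alpha$ and $\beta$ share their last $j$ letters, where $1\le j\le\log k_i+J+2$, then $\|\bar x(\alpha)-\bar x(\beta)\|_2\le c/j$.*

*Proof.* Define $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. For unit vectors $x,y$ and a standard Gaussian $g$,
$$\mathbb E\,\sigma(\langle g,x\rangle)=(2\pi)^{-1/2},\qquad \mathbb E\,\sigma(\langle g,x\rangle)\,\sigma(\langle g,y\rangle)=\tfrac12\kappa(\langle x,y\rangle).$$
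Expose the layers in order and apply Bernstein's inequality to the independent rows in (Sup.1). Since $\sqrt{k_i}\ge\log n$, each relevant empirical mean is within $ck_i^{-1/4}$ of its expectation, except with probability $n^{-10}$. As $\pi^{-1/2}>0.56$, a union bound gives (a). It also gives, for all words $\alpha,\beta$ of length $i-1$ and all letters $a$,
$$\big|\langle\bar x(\alpha a),\bar x(\beta a)\rangle-\kappa(\langle\bar x(\alpha),\bar x(\beta)\rangle)\big|\le ck_i^{-1/4}. \tag{Sup.2}$$

We prove (b) by induction. The distinct parents of the given words have independent patches. For $i=1$ this is because there is only one parent, and for $i\ge2$ it is because $k_i\le k_{i-1}$. Given the earlier layers, the vectors $\Phi_{i,a}x(\alpha)$ therefore have a joint density. By (a), the patches can be matched greedily to distinct nonzero coordinates. Lemma Sup.1 gives (b).

For (c), note that $\kappa'(\cos\theta)=1-\theta/\pi$, so $\kappa$ is increasing and 1-Lipschitz. Let $\theta\le\pi/2$ and $t=1-\cos\theta$. Using $\sin s\ge2s/\pi$ and $\theta^2\ge2t$,
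$$1-\kappa(\cos\theta)=t-\frac1\pi\int_0^\theta s\sin s\,ds\le t-\frac{t^{3/2}}6 .$$
Each application of $\kappa$ thus increases $t^{-1/2}$ by at least $1/12$. Hence the $j$-th iterate satisfies $\kappa^{\circ j}(0)\ge1-144/j^2$.

Before the last $j$ letters, the two patches are entrywise nonnegative or equal, so their inner product is nonnegative. Applying (Sup.2) $j$ times and using (A2), we get
$$\langle\bar x(\alpha),\bar x(\beta)\rangle\ge1-144/j^2-cjk_i^{-1/4}.$$
In the stated range of $j$, the last term is at most $1/j^2$ for large $n$. □

**The anchors.** Let $J=J(\epsilon)$ be an integer chosen in the next proof. Set
$$L=J+4,\qquad q_i=\lceil\log_bC_i\rceil,\qquad m=\lceil40\log n\rceil .$$
For $i_0\le i\le d-1$ we have $q_i\le i-L$. Also $C_{i_0-1}\le\ell C_{i_0}\le b^2C_{i_0}$ by (A3). Together these give
$$i\ge q_i+J+1\qquad\text{for } i_0-1\le i\le d-1 .$$

For each such $i$, split the $k_i$ coordinates into $\lfloor k_i/m\rfloor$ blocks, with sizes in $[m,2m)$. There are at most $C_i$ blocks, so we can label them by distinct words $v$ of length $q_i$. Let $m_v$ be the size of block $v$. Define the *stems* $\alpha_v$ and the *anchor set* $S_i$ by
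$$\alpha_v=0^{\,i-1-q_i-J}\,v\,0^J,\qquad S_i=\{\alpha_va:\ v\text{ a label},\ 0\le a<m_v\}.$$
The set $S_i$ has exactly $k_i$ elements and does not depend on the weights. Every word $\alpha_va$ with $a<b$ has position below $\ell^{q_i+J+1}$. For $i=d-1$, these positions lie in the window.

Let $B_i$ be the square matrix of anchor patches. For a fresh standard Gaussian vector $w$, put
$$p_i=\mathbb P_w\big(\langle w,x(\beta)\rangle>0\ \text{for all }\beta\in S_i\big).$$
The next lemma is the center of the proof.

**Lemma Sup.3.** *For each $i_0-1\le i\le d-1$, with high probability the conclusions of Lemma Sup.2 imply that $B_i$ is invertible and*
$$p_i\ge p:=\ell^{-\epsilon}\log^{-5/2}n .$$

*Proof. Invertibility.* There are at most $k_{i-1}/4$ stems, so their patches are independent by Lemma Sup.2(b). Condition on the layers before $i$. By Lemma Sup.1, it suffices to find a perfect matching in $B_i$.

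Consider the submatrix with rows in block $v$ and columns $\alpha_va$, $a<m_v$. It is square of size $s=m_v$, and its zero pattern consists of independent fair coins. By Hall's theorem, it lacks a perfect matching only if it has a $t\times(s+1-t)$ zero submatrix for some $t$. The probability of this is at most
$$\sum_{t=1}^s\binom st\binom s{t-1}2^{-t(s+1-t)}\le2\sum_{t\ge1}\big(s^22^{-s/2}\big)^t\le n^{-10}.$$
So with high probability every block has a perfect matching. Their union is a perfect matching in $B_i$.

*The bound on $p_i$.* This part uses only the conclusions of Lemma Sup.2. Fix a label $v_0$, and put
$$y_a=\bar x(\alpha_{v_0}a),\qquad T=\{\bar x(\alpha_va)-y_a:\ v\text{ a label},\ a<2m\}.$$
Let $c_1$ be the constant of Lemma Sup.2(c). The set $T$ contains $0$, and its elements have norm at most $c_1/J$.

Take two elements of $T$ with the same $a$, whose labels share their last $s\le q_i$ letters. They are within distance $c_1/(s+1)$, and they coincide if $s=q_i$. Choosing $s=\min(q_i,\lfloor c_1/\rho\rfloor)$ gives
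$$N(T,\rho)\le2m\,b^{c_1/\rho}\le\ell^{2c_1/\rho}\qquad(0<\rho\le c_1/J).$$

Write $w=\xi e+g$, where $e=\mathbf 1/\sqrt{k_i}$, $\xi\sim\mathcal N(0,1)$, and $g$ is an independent standard Gaussian on $e^\perp$. Projection does not increase covering numbers, so Dudley's inequality gives
$$\mathbb E\max_{t\in T}\langle -g,t\rangle\le c\int_0^{c_1/J}\sqrt{\frac{\log\ell}{\rho}}\,d\rho\le c\sqrt{\frac{\log\ell}{J}} .$$
By Lemma Sup.2(a), the projection of each $y_a$ onto $e^\perp$ has norm at most $\sqrt{1-0.56^2}<0.83$. Therefore $Q=\max_{\beta\in S_i}\langle-g,\bar x(\beta)\rangle$ satisfies
$$\mathbb EQ\le\omega:=0.83\sqrt{2\log(2m)}+c\sqrt{(\log\ell)/J}.$$
Since $Q$ is 1-Lipschitz in $g$, Gaussian concentration gives $\mathbb P(Q\le\omega+2)\ge1/2$.

If $Q\le\omega+2$ and $\xi>\tau:=(\omega+2)/0.56$, then $w$ is positive on every anchor. Also $\mathbb P(\xi>\tau)\ge(2\pi)^{-1/2}e^{-(\tau+1)^2/2}$. Using $0.83/0.56<1.5$ and $(x+y)^2\le1.1x^2+11y^2$, we obtain
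$$p_i\ge c\,(2m)^{-2.475}\,\ell^{-c_2/J} \tag{Sup.3}$$
with a universal constant $c_2$. Choose $J\ge c_2/\epsilon$. For large $n$, the right side is at least $p$. □

We record that $p\Lambda=\log^{3/2}n$.

### Sup.2.1 Additional Lemmas

Fix $i_0\le i\le d-1$ and write $k=k_i$. The next three lemmas pass from $H_{i+1}$ to $H_i$.

**Lemma Sup.4** (Recovery up to a change of basis). *Condition on layers $1,\dots,i$, with $B_i$ invertible and $p_i\ge p$. Suppose that we observe a fixed set of entries of $Y_{i+1}$, containing the anchor columns and at least $\Lambda C_i$ entries of every column. With high probability, we can compute $B_i^{-1}X_i$. The result is unaffected by relabeling the rows of $Y_{i+1}$.*

*Proof.* Fix $u$ with $x_i(u)\ne0$. Call a filter of layer $i+1$ *usable* if its entry in column $u$ is observed and positive, and it is positive on all anchors. Usability can be read from the observations.

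Patches are nonnegative, so the events $\{\langle w,x\rangle>0\}$ are increasing in $w$. By Harris's inequality, each filter observed in column $u$ is usable with probability at least $p/2$. The filters are independent, and the expected number of usable ones is at least $p\Lambda C_i/2\ge2k$. So at least $k$ are usable, except with probability $e^{-k/4}$. Take a union bound over $u$.

Almost surely, any $k$ rows of $W_{i+1}$ form an invertible matrix. Let $R$ be the matrix formed by $k$ usable filters. The ReLU does not alter $RB_i$ or $Rx_i(u)$, so we observe both and compute
$$(RB_i)^{-1}Rx_i(u)=B_i^{-1}x_i(u).$$
Rescaling or permuting the rows does not change this vector. If every observed entry of column $u$ is zero, then $x_i(u)=0$ on our event, and we output zero. □

**Lemma Sup.5** (Finding the axes). *Condition on layers $1,\dots,i-1$, with $B_{i-1}$ invertible and $p_{i-1}\ge p$. With high probability, a relabeling of $X_i$ can be computed from $MX_i$, for every unknown invertible matrix $M$.*

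*Proof.* For each letter $a$, the matrix $Z_a=\sigma(\Phi_{i,a}B_{i-1})$ consists of the columns of $X_i$ at the known positions $\beta a$, $\beta\in S_{i-1}$. Lemma Sup.1 applies to it. Let $U_a$ be the span of those columns of $Z_a$ that lie in the span of the other columns. Rank tests on $MX_i$ give $MU_a$.

*Each $U_a$ is a coordinate subspace.* It is the sum of the spans of the minimal dependent sets of columns. Let $\Gamma$ be such a set. By Lemma Sup.1, no matching covers $\Gamma$. By Hall's theorem, some nonempty $\Gamma'\subseteq\Gamma$ is supported on fewer than $|\Gamma'|$ coordinates. Then $\Gamma'$ is dependent, so $\Gamma'=\Gamma$. The span of $\Gamma$ has dimension $|\Gamma|-1$ and is supported on at most $|\Gamma|-1$ coordinates. It is therefore the full subspace on those coordinates.

Write $I_a$ for the set of coordinates of $U_a$.

*These subspaces separate the coordinates.* Fix coordinates $\mu\ne\nu$. By symmetry, row $\nu$ of $\Phi_{i,a}$ is negative on every column of $B_{i-1}$ with probability $p_{i-1}$. Condition on this event. Row $\nu$ of $Z_a$ then vanishes, so $\nu\notin I_a$. Moreover $Z_a$ has $k_{i-1}\ge k$ columns and rank below $k$. Some column is thus in the span of the others, and $I_a$ contains its support.

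With conditional probability at least $0.9$, every column of $Z_a$ has at least $k/4$ nonzero entries. Hence $\mathbb E|I_a|\ge0.9k/4$. The rows other than $\nu$ are exchangeable, so $\mu\in I_a$ with conditional probability at least $1/5$. We conclude that
$$\mathbb P(\mu\in I_a,\ \nu\notin I_a)\ge p/5 .$$
These events are independent over the $b$ letters, and $pb\ge\log^{3/2}n/(2K)$. So with high probability every ordered pair is separated by some letter. That is,
$$\bigcap_{a:\ \mu\in I_a}U_a=\mathbb Re_\mu\qquad\text{for all }\mu. \tag{Sup.4}$$

*Computing the axes.* Let $E\neq\mathbb R^k$ be the span of the axes found so far. Start from $V=\mathbb R^k$. For each letter $a$ in turn, replace $V$ by $V\cap U_a$ unless $V\cap U_a\subseteq E$.

The final $V$ is a coordinate subspace not contained in $E$, so it contains some $e_\mu\notin E$. This vector belonged to $V$ throughout. Hence every $U_a$ containing it was used, and $V=\mathbb Re_\mu$ by (Sup.4). After $k$ rounds, all axes are found.

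The procedure uses only intersections and inclusions, so we may run it on the subspaces $MU_a$. It returns the columns of $M$ up to order and nonzero scalars. Inverting the resulting matrix gives the rows of $X_i$ up to order and nonzero scalars. Nonnegativity fixes the signs. □

For $K=1$ we have $X_i=H_i$. For overlapping filters, one more step is needed.

**Lemma Sup.6** (Removing shifted copies). *Condition on $x_{i-1}(0)\neq0$. With high probability, a relabeling of $H_i$ can be computed from any relabeling of $X_i$.*

*Proof.* The rows of $X_i$ are the sequences $u\mapsto h_i(u+s)_j$, for channels $j$ and shifts $0\le s<K$. Discard a row $f$ if $u\mapsto f(u-1)$ is a positive multiple of some row. This discards every row with $s\ge1$.

A row with $s=0$ is discarded only if $h_i(u)_j=\lambda h_i(u+s')_{j'}$ for all $u$, for some $j'$, some $\lambda>0$ and some $1\le s'\le K$. The zero pattern of $H_i$ at positions $0,\dots,\ell-1$ consists of independent fair coins. These positions contain $\lfloor\ell/(K+1)\rfloor$ disjoint pairs $(u,u+s')$. The failure probability is therefore at most $Kn^22^{-\lfloor\ell/(K+1)\rfloor}$. □

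It remains to recover the filters.

**Lemma Sup.7** (Most filters are determined). *Condition on layers $1,\dots,i-1$, with the patches of the stems $\alpha_v$ linearly independent. With high probability, at least a $1-\delta$ fraction of the rows of $W_{i+1}$ are positive on some basis of $\mathbb R^k$ drawn from the patches $x(\alpha_va)$, $a<b$.*

*Proof.* Call a row $w$ *typical* if
$$|\langle w,\mathbf 1\rangle|\le M_0\sqrt k,\qquad\|w\|_2^2\ge k/2,\qquad\|w\|_\infty\le k^{1/4}.$$
For a suitable $M_0=M_0(\delta)$ and large $n$, a row is typical with probability at least $1-\delta/2$. There are at least $\log^4n$ rows. By Hoeffding's inequality, at least a $1-\delta$ fraction are typical, except with probability $n^{-10}$.

Fix a typical $w$ and a coordinate $\mu$, and let $g$ be a standard Gaussian vector. The sum $\sum_{\nu\ne\mu}w_\nu\sigma(g_\nu)$ has mean at least $-(M_0+1)\sqrt k$ and variance at least $k/9$. Its Berry–Esseen error is $O(k^{-1/4})$. So it exceeds $k^{1/4}$ with probability bounded below in terms of $\delta$. Intersecting with the independent event $0<g_\mu<1$ gives
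$$\mathbb P\big(g_\mu>0,\ \langle w,\sigma(g)\rangle>0\big)\ge\gamma(\delta)>0 .$$

Within each block $v$, reserve for each coordinate $\mu$ its own set of $\lfloor b/(2m)\rfloor\ge\log^2n$ letters. Except with probability $(1-\gamma)^{\log^2n}$, one of these letters $a$ satisfies both $x(\alpha_va)_\mu>0$ and $\langle w,x(\alpha_va)\rangle>0$. Take a union bound over all $\mu$ and all typical rows.

For each typical $w$, the selected patches come from $k$ distinct words and admit a perfect matching. Lemma Sup.1, applied to the matrix of all the vectors $\Phi_{i,a}x(\alpha_v)$, shows that they form a basis. □

### Sup.2.2 Finishing the proof for Theorem 1

Lemmas Sup.2 and Sup.3 supply the hypotheses of Lemmas Sup.4–Sup.7. In each case, the hypothesis depends only on the layers on which that lemma conditions. A union bound shows that all the conclusions hold for all $i_0\le i\le d-1$, except with probability $O(dn^{-3})\le1/n$. We work on this event.

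Suppose that $P_{i+1}H_{i+1}$ is known. Initially $i=d-1$ and $P_d=I$. Rearranging its entries gives $(I_\ell\otimes P_{i+1})Y_{i+1}$. Lemma Sup.4 gives $B_i^{-1}X_i$, Lemma Sup.5 gives a relabeling of $X_i$, and Lemma Sup.6 gives $P_iH_i$ for some relabeling $P_i$. These lemmas hold simultaneously for all relabelings and changes of basis, so the dependence of $P_{i+1}$ on the weights causes no difficulty. Descending to $i=i_0$ proves part 1.

We now know both the inputs and the outputs of each relabeled layer $i+1$. Every positive output gives a linear equation for the filter that produced it. The algorithm reports a filter exactly when these equations have rank $k_i$, so every reported filter is correct. By Lemma Sup.7, at least a $1-\delta$ fraction is reported. This proves part 2.

All steps consist of polynomially many sign tests, rank tests and linear solves. □

## Sup.3 Proof for Corollary 5

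At each level $1\le i\le d-1$, use a single block of $k_i$ coordinates and the single stem $0^{i-1}$. Thus $S_i=\{0^{i-1}a:a<k_i\}$. This is possible because $\ell\ge k_1^3\log^4n$. All the words $0^{i-1}a$ lie among the first $\ell$ positions.

The invertibility argument of Lemma Sup.3 applies with $s=k_i\ge m$. In the bound on $p_i$ we now have $T=\{0\}$, and $2m$ is replaced by $k_i$. So (Sup.3) becomes
$$p_i\ge ck_i^{-2.475}\ge k_1^{-3}\ge p .$$
In Lemma Sup.7, reserve $\lfloor b/k_i\rfloor\ge\log^2n$ letters for each coordinate. The rest of the proof is unchanged, and it recovers $H_i$ for every $2\le i\le d-1$.

For $d=2$, Lemma Sup.4 gives $B_1^{-1}X_1$, and we let $\mathcal G$ be the event that this step succeeds. The completion rule of Theorem 4 uses only linear relations among the columns of $X_1$. These are unchanged by $B_1^{-1}$, so the inpainting bound follows. □
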